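# Minimax Sample Complexity of Average-Reward Stochastic Games: Natural Policy Gradient and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sampled transitions are needed to play well forever against an opponent? We study two-player zero-sum stochastic games with the long-run average reward criterion, known rewards, and generative access to an unknown kernel. For $S$ states, $A$ and $B$ actions, bias span $D$, and accuracy $\varepsilon$, we show that the minimax sample complexity is

$$
\widetilde\Theta\!\left(\min\left\{\frac{SAB\,D}{\varepsilon^{2}},\ \frac{S(A+B)D^{2}}{\varepsilon^{3}}\right\}\right),
$$

provided that $S$ exceeds a fixed power of $\min\{A,B,D/\varepsilon\}$ and $\varepsilon$ is below an inverse polylogarithm of $S$. The single-agent rate, with $A$ replaced by $A+B$, is therefore unattainable. A learner whose cost is nearly linear in $S$ must either pay for all joint actions or give up the rate $\varepsilon^{-2}$. This holds even for constant span, and even if only the scalar value of the game is to be estimated. The second rate is attained by a model-free natural policy gradient (NPG) self-play method, and the first by a method that reuses one batch of samples. Together they give an algorithm that needs no knowledge of $D$, certifies its own output, and applies to every finite zero-sum game whose value does not depend on the initial state.

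## 1 Introduction

Reinforcement learning (RL) methods are commonly compared by the number of transitions they must request from a simulator. Barua and Khodadadian (2026) recently showed that natural policy gradient (NPG; Kakade, 2001) is optimal in this sense, up to logarithmic factors, for finite-horizon Markov decision processes (MDPs). They asked what happens over an infinite horizon.

For a single agent, the statistical limit under the average-reward criterion is known. It is $\widetilde\Theta(SAD/\varepsilon^2)$, where $D$ is the span of the optimal bias (Wang et al., 2022; Zurek and Chen, 2024). Policy optimization is also the standard tool for self-play, where the model is the zero-sum stochastic game of Shapley (1953). Its appeal there is that each player updates a distribution over its own actions. This suggests a cost proportional to $A+B$ rather than $AB$, which is known as breaking the curse of multiagents.

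For finite horizons with horizon-dependent kernels, the suggestion is correct: the minimax rate is the single-agent rate with $A$ replaced by $A+B$ (Li et al., 2022). The corresponding guess for average reward is $S(A+B)D/\varepsilon^2$. We show that this guess is wrong and determine the correct rate.

The paper makes three contributions.

1. **NPG self-play.** A model-free NPG method finds stationary $\varepsilon$-optimal policies with $\widetilde O(S(A+B)D^2/\varepsilon^3)$ queries and $O(S(A+B))$ memory.

2. **Sample reuse and unknown span.** A second method uses $\widetilde O(SABD/\varepsilon^2)$ queries. Both methods certify their performance, so the smaller bound is attained without knowing $D$. Neither requires mixing, communication, or an exact solution of the optimality equation.

3. **A matching lower bound.** With enough states, every agent needs the smaller of these two budgets, up to logarithmic factors. The bound allows adaptive queries and unlimited computation, and it also applies to value estimation. In particular, the rate $\varepsilon^{-3}$ of NPG self-play is optimal for large games.

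## 2 Related Literature

Average-reward stochastic games were among the first models with polynomial learning guarantees (Brafman and Tennenholtz, 2002). Wei et al. (2017) gave online guarantees under reachability assumptions. We are not aware of an earlier sharp bound under generative access.

For average-reward MDPs, model-free methods have recently reached the minimax rate (Zurek and Chen, 2026; arXiv:2612.20059). Arda and Eryilmaz (2026) analyze policy mirror descent under mixing assumptions.

For discounted games, Zhang et al. (2023) prove an upper bound proportional to $AB$ and a lower bound proportional to $A+B$. They obtain a lower bound proportional to $AB$ only when rewards are withheld during sampling. Our lower bound holds with known rewards.

Table 1 includes the rates obtained by applying earlier game results with horizon of order $D/\varepsilon$ and total-reward accuracy of order $D$. Each of these substitutions loses a factor $1/\varepsilon$.

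| Result | Transition queries | Stationary output |
|---|---|---|
| Finite-horizon Q-FTRL (Li et al., 2022) | $\widetilde O(S(A+B)D^2/\varepsilon^4)$ | no |
| Discounted model-based method with uniform data (Yan et al., 2024) | $\widetilde O(SABD/\varepsilon^3)$ | yes |
| Lower bound inherited from MDPs (Wang et al., 2022) | $\Omega(S(A+B)D/\varepsilon^2)$ | |
| **NPG self-play (Theorem 1)** | $\widetilde O(S(A+B)D^2/\varepsilon^3)$ | yes |
| **Sample reuse (Theorem 2)** | $\widetilde O(SABD/\varepsilon^2)$ | yes |
| **Lower bound (Theorem 3, large $S$)** | $\widetilde\Omega$ of the smaller of the two preceding rows | |

*Table 1. Bounds for average-reward zero-sum games. Tildes hide logarithmic factors.*

Our upper bounds use several known ideas:

- sampled multiplicative weights for matrix games (Grigoriadis and Khachiyan, 1995), with the sampling pattern of Li et al. (2022);
- second-order corrections to exponential weights (Cesa-Bianchi et al., 2007);
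- monotone value estimates (Sidford et al., 2018);
- leave-one-out analysis (Agarwal et al., 2020), used for pessimistic game values by Yan et al. (2024);
- selection of the horizon through confidence bounds (Zurek and Chen, 2025).

Our lower bound borrows pointers and cheat sheets from query complexity (Göös et al., 2015; Aaronson et al., 2016), and the coset encoding of Ozarow and Wyner (1984). Its main step makes a single set of states in a stationary game carry many independent search problems at once.

## 3 Problem Formulation

### 3.1 Average-reward zero-sum games

A game has $S$ states, action sets $[A]$ and $[B]$, a known reward $r(s,a,b)\in[0,1]$, and a kernel $P(\cdot\mid s,a,b)$. The maximizer chooses the row $a$ and the minimizer simultaneously chooses the column $b$. A query at $(s,a,b)$ returns a fresh successor drawn from $P(\cdot\mid s,a,b)$.

For stationary policies $\mu$ and $\nu$, define

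$$
\underline g(\mu)=\min_s\inf_{\nu'}\liminf_{n\to\infty}\frac1n\,\mathbb E_s^{\mu,\nu'}\sum_{t<n}r_t,
\qquad
\overline g(\nu)=\max_s\sup_{\mu'}\limsup_{n\to\infty}\frac1n\,\mathbb E_s^{\mu',\nu}\sum_{t<n}r_t .
$$

Here $\mu'$ and $\nu'$ may depend on the whole history. The pair $(\mu,\nu)$ is **$\varepsilon$-optimal** if $\overline g(\nu)-\underline g(\mu)\le\varepsilon$.

Write $\operatorname{val}$ for the value of a matrix game, $\operatorname{sp}(h)=\max h-\min h$, and

$$
(\mathcal Th)(s)=\operatorname{val}\big[r(s,a,b)+(Ph)(s,a,b)\big].
$$

A game has **bias span at most $D$** if $\mathcal Th=h+g$ for a scalar $g$ and a vector $h$ with $\operatorname{sp}(h)\le D$. Then $g$ is its value from every state. Our upper bounds need only the weaker condition that

$$
\|\mathcal Th-h-g\|_\infty\le\varepsilon/8
\quad\text{for some } g\in[0,1]\text{ and } h \text{ with }\operatorname{sp}(h)\le D. \tag{1}
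$$

Let $D_\varepsilon$ be the smallest $D\ge1$ for which (1) holds.

The $\gamma$-discounted value is the unique solution of $V_\gamma=\mathcal T(\gamma V_\gamma)$. Every finite game has a long-run average value, equal to $\lim_{\gamma\uparrow1}(1-\gamma)V_\gamma$ (Mertens and Neyman, 1981). Moreover, $\mathcal TV_\gamma-V_\gamma$ lies between $(1-\gamma)\min V_\gamma$ and $(1-\gamma)\max V_\gamma$. Hence $D_\varepsilon$ is finite whenever the value is independent of the initial state.

### 3.2 NPG update rule

At a given state, let $Q_t(a)$ and $Q'_t(b)$ be the two players' advantage estimates. Softmax NPG starts from uniform distributions and updates

$$
\mu_{t+1}(a)\propto\mu_t(a)e^{\eta Q_t(a)},
\qquad
\nu_{t+1}(b)\propto\nu_t(b)e^{-\eta Q'_t(b)}. \tag{2}
$$

### 3.3 A constructed family of games

The family contains $L$ search problems, called stages, with one for each column. In each stage, all blocks of states except one contain a hidden mark, and the task is to find the empty block. The search is expensive. Its answer, however, is witnessed by only the empty block and one cell in each other block. The remaining states can serve other stages. Pointers tell the later stages which cells are already in use.

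**Parameters.** Assume $A\ge B$ and $D\ge4$. For a sufficiently large universal constant $C_0$, put

$$
d=\lceil C_0\log S\rceil,\quad \Delta=8d\varepsilon,\quad H_0=\frac{D}{80\Delta},\quad \gamma_0=1-\frac1{H_0},\quad x=8\varepsilon H_0 .
$$

Thus $dx/H_0=\Delta$. Assume that $\Delta\le1/128$ and that the integer $L$ satisfies

$$
2\le L\le B,\qquad 64dL\le H_0,\qquad C_0L^6\le S. \tag{3}
$$

We use $L$ columns. Any further columns are exact copies of the first. Set

$$
p=\frac4D,\qquad \omega=\frac1{1-\gamma_0+\gamma_0p},\qquad \alpha=\frac{16\Delta}{\gamma_0p\omega}.
$$

Since $H_0\ge D$, we have $\gamma_0\ge1/2$, $p\omega\in[1/2,1]$, and $\alpha\le64\Delta\le1/2$.

Let $K=8L$, let $\ell$ be the power of two in $[2^{10}L^3,2^{11}L^3)$, and let $n=K\log_2\ell$. Then $n\le\ell/16$. Fix $G\in\mathbb F_2^{n\times\ell}$ such that $uG$ has at least $\ell/4$ nonzero entries for every row vector $u\ne0$. Such a matrix exists, because a uniformly random one fails with probability at most $2^ne^{-\ell/8}<1$.

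**Components.** We first describe a kernel $P^0$.

- An *OR gate* has reward $1/2$ and lets the maximizer choose between at most two successors. An *AND gate* gives this choice to the minimizer. A monotone circuit is implemented by making the inputs of each gate its successors.
- The state $\mathsf{Bonus}(w)$ has reward $1/2+19\Delta$ and moves to $w$.
- A *register* with targets $w_1,\dots,w_L$ is a balanced tree of OR gates with $M=\lfloor S/(12K\ell)\rfloor$ leaves. We identify the register with the top of this tree.

Each leaf has reward $1/2-4\Delta$. Some triples (leaf, row, column) are **marked**. Let $I$ be the indicator of a mark. In column $j$, a leaf moves to $w_j$ with probability $1-p$, and to a detour state $w_j^\pm$ with probability $p(1\pm\alpha I)/2$. The detour $w_j^+$ has reward 1 and $w_j^-$ has reward 0. Each detour moves to $w_j$ with probability $p$ and otherwise stays in place.

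Each block $k\in[K]$ consists of the registers $\mathsf{Cell}(k,i)$ and $\mathsf{Bit}(k,i,\sigma)$, for $i\in[\ell]$ and $\sigma\in\{0,1\}$.

**Hidden data.** Draw distinct $z_1,\dots,z_L\in[K]$ uniformly. Independently draw uniform strings $y_j(k)\in\mathbb F_2^\ell$ for all $j$ and $k$. Read the $n$ bits of $Gy_j(z_j)$ as pointers $\pi_j(1),\dots,\pi_j(K)\in[\ell]$. In column $j$, place one mark in each of the registers

$$
\mathsf{Cell}(k,\pi_j(k))\quad(k\ne z_j),
\qquad
\mathsf{Bit}(k,i,y_j(k)_i)\quad(k\in[K],\ i\in[\ell]).
$$

Each mark is placed independently and uniformly among the $MA$ choices of leaf and row. The marks are the only unknown part of the game. The bit to be learned is

$$
\chi=(z_1+\dots+z_L)\bmod 2 .
$$

Call the instance **regular** if $\pi_1(k),\dots,\pi_L(k)$ are distinct for every $k$. Since $G$ has full row rank, the pointers are independent and uniform. The instance is therefore irregular with probability at most $K\binom L2/\ell\le1/256$.

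**Wiring.** For $j=1,\dots,L$, build the circuits

$$
\mathsf{Other}_j(k)=\bigvee_{j'<j}\mathsf{Empty}_{j'}(k)\ \vee\ \bigvee_{i}\Big(\mathsf{Cell}(k,i)\wedge\bigwedge_{j'<j}\mathsf{NotPtr}_{j'}(k,i)\Big),
$$

$$
\mathsf{Empty}_j(k)=\bigwedge_{k'\ne k}\mathsf{Other}_j(k').
$$

The circuits $\mathsf{Ptr}_j(k,i)$ and $\mathsf{NotPtr}_j(k,i)$ test whether $\pi_j(k)=i$ and whether $\pi_j(k)\ne i$. They represent each bit by two wires, one for each possible value. They first read bit $i'$ of $y_j(z_j)$ through the wires

$$
\bigvee_{k'}\big(\mathsf{Empty}_j(k')\wedge\mathsf{Bit}(k',i',\sigma)\big),\qquad\sigma\in\{0,1\}.
$$

They then multiply by $G$ and compare digits. In the two-wire representation, negation swaps wires and addition modulo two takes a constant number of gates. These circuits are thus monotone and have logarithmic depth. In the same way, build circuits $\mathsf{Out}_0$ and $\mathsf{Out}_1$ that test $\chi=0$ and $\chi=1$ from the inputs $\mathsf{Empty}_j(k)$.

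The column-$j$ targets of the registers are

$$
\begin{aligned}
\text{for }\mathsf{Cell}(k,i):&\qquad w_j=\mathsf{Other}_j(k)\vee\bigvee_{j'<j}\mathsf{Bonus}\big(\mathsf{Ptr}_{j'}(k,i)\big),\\
\text{for }\mathsf{Bit}(k,i,\sigma):&\qquad w_j=\mathsf{Other}_j(k)\vee\mathsf{Bit}(k,i,\sigma).
\end{aligned}
$$

Each circuit, measured from its stated inputs, has depth at most $d-2$. So does each register tree. The register trees use at most $6K\ell M\le S/2$ states. Everything else uses $O(L^2K\ell+Ln\ell)=O(L^6)$ states, which is at most $S/2$ by (3). Unused states have reward $1/2$ and move to the root, defined next.

For value estimation, the **root** is $\mathsf{Out}_1$. For policy learning, it is an OR gate with successors $\mathsf{Out}_0$ and $\mathsf{Out}_1$. The kernel $P$ of the average-reward game follows $P^0$ with probability $\gamma_0$ and moves to the root otherwise.

## 4 Sample-based Setting

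Given $D\ge1$ and $\varepsilon,\delta\in(0,1]$, both of our methods use

$$
H=\frac{8D}{\varepsilon},\quad \gamma=1-\frac1H,\quad \eta=\frac1{128H},\quad \beta=\frac{\varepsilon}{64},
$$

$$
\iota=\log\frac{2^9SABH^2}{\varepsilon\delta},\qquad T=\left\lceil\frac{2\iota}{\eta\beta}\right\rceil=O\!\left(\frac{D\iota}{\varepsilon^2}\right).
$$

For a critic $V\in[0,H]^S$, a transition $(s,a,b,s')$ has temporal-difference error

$$
X=r(s,a,b)+\gamma V(s')-V(s)\in[-H,H].
$$

Define the corrected error and its mean by

$$
\phi_c(X)=X-c\eta X^2,\qquad \Phi_c^V(s,a,b)=\mathbb E_{s'\sim P(\cdot\mid s,a,b)}\,\phi_c(X).
$$

We extend $\Phi_c^V$ bilinearly to mixed actions and write $\Phi_c^V(s)$ for the matrix at $s$.

### 4.1 NPG self-play

**Algorithm 1.** Initialize $V=0$ and let $\mu$ be uniform. Perform $R=\lceil6H\log(4H)\rceil$ sweeps, each consisting of the following steps.

1. At each state $s$, run (2) for $t=1,\dots,T$ with $V$ held fixed. In round $t$, use independent samples as follows:
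   - for each $a$, draw $b\sim\nu_t$, query $(s,a,b)$, and set $Q_t(a)=\phi_3(X)$;
   - for each $b$, draw $a\sim\mu_t$, query $(s,a,b)$, and set $Q_t'(b)=\phi_1(X)$.
2. Set $u(s)=\min_b\frac1T\sum_tQ_t'(b)-\beta/2$. If $u(s)>0$, replace $\mu(\cdot\mid s)$ by $\frac1T\sum_t\mu_t$.
3. After all states have been processed, replace $V$ by $\min\{H,\ V+\max\{u,0\}\}$.

Return $\mu$ and $\widehat g=\min_sV(s)/H$.

**Theorem 1 (NPG self-play).** *Algorithm 1 makes $RTS(A+B)=\widetilde O(S(A+B)D^2/\varepsilon^3)$ queries. In every game, with probability at least $1-\delta$, both of the following hold:*

*(a) $\underline g(\mu)\ge\widehat g$;*

*(b) if $(g,h)$ satisfies (1), then $\widehat g\ge g-\varepsilon/2$.*

The proof is in Appendix B.1.

**Remark 1 (The two corrections).** The players use different quadratic corrections. The difference cancels the variance generated by their joint play. The correction that remains has a cumulative effect governed by the span.

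### 4.2 Reusing one batch of samples

**Algorithm 2.** Draw $T$ successors at each $(s,a,b)$. Let $\widehat\Phi^V(s,a,b)$ be the empirical mean of $\phi_1(X)$, and let

$$
\Gamma=\{0,\beta/2,\beta,\dots\}\cap[0,H].
$$

Call $V\in\Gamma^S$ *feasible at $s$* if $V(s)=0$ or $\operatorname{val}\widehat\Phi^V(s)\ge\beta/2$. Start at the largest vector of $\Gamma^S$. While some state is infeasible, lower its coordinate by one grid step. At the final vector $\widehat V$, let $\mu(\cdot\mid s)$ be a maximin strategy for $\widehat\Phi^{\widehat V}(s)$. Return $\mu$ and $\widehat g=\min_s\widehat V(s)/H$.

**Theorem 2 (Sample reuse).** *Algorithm 2 makes $TSAB=\widetilde O(SABD/\varepsilon^2)$ queries and at most $S|\Gamma|$ coordinate updates. With probability at least $1-\delta$, conclusions (a) and (b) of Theorem 1 hold.*

The proof is in Appendix B.2.

**Corollary 1 (Sample complexity with unknown span).** *There is an algorithm that is not given $D_\varepsilon$ and has the following guarantee whenever $D_\varepsilon<\infty$. With probability at least $1-\delta$, it stops after*

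$$
\widetilde O\!\left(\min\left\{\frac{SABD_\varepsilon}{\varepsilon^2},\ \frac{S(A+B)D_\varepsilon^2}{\varepsilon^3}\right\}\right)
$$

*queries, and returns an $\varepsilon$-optimal stationary pair and an $\varepsilon$-accurate estimate of the value.*

*Proof.* For $i=0,1,\dots$, run the cheaper algorithm with $D=2^i$ and failure probability $2^{-i-2}\delta$, obtaining $(\mu,\widehat g)$. Run it also with the players exchanged and reward $1-r$, obtaining $(\nu,\widehat g')$. Stop when $1-\widehat g'-\widehat g\le\varepsilon$.

With probability at least $1-\delta$, every run satisfies (a) and (b). By (a),

$$
\widehat g\le\underline g(\mu)\le\overline g(\nu)\le1-\widehat g',
$$

so the pair and the estimate $\widehat g$ are correct at termination. If $(g,h)$ satisfies (1), then $(1-g,-h)$ satisfies it in the exchanged game. By (b), the algorithm therefore stops once $2^i\ge D_\varepsilon$. Summing the costs proves the claim. ∎

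### 4.3 Information-theoretic lower bound

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. Let $A,B\ge2$, $S\ge1/c$, $D\ge4$, and $0<\varepsilon\le c/\log^2S$. Consider an agent that makes at most $N$ adaptive queries. Suppose that, on every game with bias span at most $D$, it returns an $\varepsilon$-optimal stationary pair with probability at least $2/3$. Then*

$$
N\ \ge\ \frac{c}{\log^2S}\cdot\frac{S(A+B)D}{\varepsilon^2}\cdot
\min\left\{A,\ B,\ \frac{D}{\varepsilon\log^2S},\ S^{1/6}\right\}.
$$

*The same bound holds if the agent only has to estimate the value to within $\varepsilon$.*

The proof is in Appendices A and C.

**Corollary 2 (Minimax rate).** *Under the assumptions of Theorem 3, suppose also that $S\ge\min\{A,B,D/\varepsilon\}^6$. Then the minimax query complexity of either task is*

$$
\widetilde\Theta\!\left(\min\left\{\frac{SABD}{\varepsilon^2},\ \frac{S(A+B)D^2}{\varepsilon^3}\right\}\right).
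$$

*Proof.* For the upper bound, stop the algorithm of Corollary 1 at its stated budget, using $D_\varepsilon\le D$. For the lower bound, apply Theorem 3 and $(A+B)\min\{A,B\}\ge AB$. ∎

**Remark 2 (Simultaneous moves).** A state of a turn-based game has only $A$ or $B$ distinct transition distributions. Algorithm 2 then needs just $\widetilde O(S(A+B)D/\varepsilon^2)$ queries, with the same proof. The extra factor in Theorem 3 is thus a cost of simultaneous play.

## 5 Conclusion

We have determined the sample complexity of large average-reward zero-sum games up to logarithmic factors. Relative to the single-agent rate, an opponent costs a factor $\min\{A,B,D/\varepsilon\}$. NPG self-play is optimal when both action sets have size at least $D/\varepsilon$. Otherwise, sampling every joint action equally is optimal.

The rate for small state spaces is not determined here. Some condition on $S$ is needed, since a one-state game with known rewards requires no queries, but we have not optimized the exponent 6. Algorithm 1 also averages the NPG iterates within a sweep, and we do not prove a guarantee for the last inner iterate.

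# Appendix

## A Properties of the constructed family

Let $V^0$ be the $\gamma_0$-discounted value under $P^0$, and put $v=V^0-H_0/2$. At a gate, $v$ is $\gamma_0$ times the maximum or minimum of $v$ over its successors. Also, $v(\mathsf{Bonus}(w))=19\Delta+\gamma_0v(w)$.

**Lemma 1.** *At a leaf $s$ of a register,*

$$
v(s)=\operatorname{val}\big[-4\Delta+8\Delta I(s,a,j)+\gamma_1v(w_j)\big], \tag{4}
$$

*where $\gamma_1=\gamma_0(1-p\omega/H_0)\in[\gamma_0^2,\gamma_0]$. For every placement of marks, the game with kernel $P$ has bias span at most $D$ and value $g=V^0(\mathrm{root})/H_0$.*

*Proof.* The equations at the detours give

$$
v(w_j^\pm)=\pm\omega/2+(1-\omega/H_0)\,v(w_j).
$$

Substituting into the equation at the leaf gives (4), because $\gamma_0p\alpha\omega/2=8\Delta$.

Let $m$ be the maximum of $|v|$ outside the detours. The equations above imply $m\le19\Delta+\gamma_0m$, so $m\le D/4$. At a detour, $|v|\le\omega/2+m\le3D/8$. Hence $\operatorname{sp}(V^0)\le D$.

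Finally, $PV^0=\gamma_0P^0V^0+V^0(\mathrm{root})/H_0$. Therefore $\mathcal TV^0=V^0+g$. ∎

For $m\ge0$, call a state **$m$-true** if $v\ge x-m\Delta$, and **$m$-false** if $v\le-(x-m\Delta)$. We also say that it *carries* 1 or 0, respectively, *at level $m$*. A larger level is a weaker statement. We will repeatedly use

$$
\rho y\ge y-\frac{ix}{H_0}\qquad\text{for } y\le x\text{ and }\rho\in[\gamma_0^i,1]. \tag{5}
$$

**Lemma 2 (Propagation).**

1. *Suppose that some inputs of a monotone circuit of depth at most $d$ carry bits at level $m$, and that these bits determine its Boolean output. Then the output state carries that bit at level $m+1$.*
2. *Let $m\ge5$. Suppose that a register has a mark in column $j$, that $w_j$ is $(m+3)$-true, and that all its other targets are $(m-5)$-true. Then the register is $m$-true.*
3. *Let $m\ge5$. Suppose that a register has no mark in column $j$ and that $w_j$ is $(m+3)$-false. Then the register is $m$-false.*

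*Proof.* For part 1, suppose that the output is 1, and assign 0 to the unspecified inputs. Put $y=x-m\Delta$. By induction, each gate of height $i$ that evaluates to 1 has $v\ge\min\{y,\gamma_0^iy\}$. Now apply (5). Output 0 is symmetric.

For the other parts, put $y'=x-(m-1)\Delta-2x/H_0$. In part 2, (4) and (5) show that the marked row at the marked leaf earns at least $y'$ against every column. In part 3, column $j$ holds every leaf to at most $-y'$. In either case, passing through the register tree weakens the bound by at most $(d-2)x/H_0$. The claims follow from $dx/H_0=\Delta$. ∎

**Lemma 3 (The game computes $\chi$).** *In a regular instance, $v(\mathsf{Out}_\chi)\ge x/2$ and $v(\mathsf{Out}_{1-\chi})\le-x/2$.*

*Proof.* For an integer $e\ge0$, write $m_j=30j+e$. Consider the following statements, for all $j\in[L]$.

- **(i)** If $k\notin\{z_1,\dots,z_j\}$, then $\mathsf{Cell}(k,\pi_j(k))$ is $m_j$-true.
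- **(ii)** If $i\notin\{\pi_{j'}(z_j):j'<j\}$, then $\mathsf{Cell}(z_j,i)$ is $m_j$-false.
- **(iii)** $\mathsf{Bit}(z_j,i,\sigma)$ carries $\mathbf 1\{y_j(z_j)_i=\sigma\}$ at level $m_j+10$.

They hold for large $e$, since $v$ is bounded. We first derive their consequences for the circuits. We then show that if they hold for some $e\ge1$, they also hold for $e-1$.

*Step 1: the circuits.* We claim, by induction on $j$, that

- $\mathsf{Other}_j(k)$ carries $\mathbf 1\{k\ne z_j\}$ at level $m_j+1$;
- $\mathsf{Empty}_j(k)$ carries $\mathbf 1\{k=z_j\}$ at level $m_j+2$;
- $\mathsf{Ptr}_j$ and $\mathsf{NotPtr}_j$ carry their intended bits at level $m_j+11$.

By the induction hypothesis, all outputs of earlier stages are correct at level $m_j$. Consider $\mathsf{Other}_j(k)$.

If $k=z_{j'}$ for some $j'<j$, its input $\mathsf{Empty}_{j'}(k)$ is true. If $k\notin\{z_1,\dots,z_j\}$, the term with $i=\pi_j(k)$ is true, by (i) and regularity. If $k=z_j$, all the inputs $\mathsf{Empty}_{j'}(k)$ are false. In that case, for each $i$, either some $\mathsf{NotPtr}_{j'}(k,i)$ is false or the cell is false by (ii).

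Lemma 2(1) gives the first claim and then the second. In the pointer circuits, the inputs $\mathsf{Empty}_j$ mask every block other than $z_j$. Statement (iii) therefore gives the third claim.

*Step 2: improving (i).* The cell in (i) has a mark in column $j$, and its target $w_j$ is $(m_j+2)$-true. For $j'<j$, the target $w_{j'}$ is $(m_{j'}+2)$-true, and $m_{j'}+2\le m_j-6$.

For $j'>j$, the target contains $\mathsf{Bonus}(\mathsf{Ptr}_j(k,\pi_j(k)))$. By (5), this state is true at level $m_j+11+1-19=m_j-7$. Hence $w_{j'}$ is $(m_j-6)$-true. By Lemma 2(2), the cell is $(m_j-1)$-true.

*Step 3: improving (ii).* The cell in (ii) has no mark in column $j$. The state $\mathsf{Other}_j(z_j)$ is $(m_j+1)$-false. For $j'<j$, the state $\mathsf{Bonus}(\mathsf{Ptr}_{j'}(z_j,i))$ is false at level

$$
m_{j'}+11+1+19\le m_j+1 .
$$

Thus $w_j$ is $(m_j+2)$-false. By Lemma 2(3), the cell is $(m_j-1)$-false.

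*Step 4: improving (iii).* The target $w_j$ of $\mathsf{Bit}(z_j,i,\sigma)$ carries the same bit as the register, at level $m_j+11$. If this bit is 0, column $j$ is unmarked. Lemma 2(3) then shows that the register is $(m_j+9)$-false.

If the bit is 1, column $j$ is marked. For every $j'\ne j$, the state $\mathsf{Other}_{j'}(z_j)$ is $(m_j+3)$-true. For $j'<j$ this follows from Step 1. For $j'>j$ it follows from the true input $\mathsf{Empty}_j(z_j)$. All other targets are therefore $(m_j+4)$-true. By Lemma 2(2), the register is $(m_j+9)$-true.

Descending on $e$ proves (i)–(iii) with $e=0$. Step 1 and Lemma 2(1) then show that both output circuits are correct at level $30L+3$. By (3),

$$
(30L+3)\Delta\le 32Ldx/H_0\le x/2. \qquad ∎
$$

**Lemma 4.** *In a regular instance, $\chi$ can be recovered from an $\varepsilon$-accurate value estimate or from an $\varepsilon$-optimal stationary pair, with the corresponding choice of root.*

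*Proof.* Suppose that the root is $\mathsf{Out}_1$. By Lemmas 1 and 3, $g\ge1/2+4\varepsilon$ when $\chi=1$, and $g\le1/2-4\varepsilon$ when $\chi=0$. It suffices to compare the estimate with $1/2$.

For policy learning, report the successor of the root that $\mu$ chooses with the larger probability. Suppose that this report is wrong. Let $\nu^0$ be optimal in the discounted game, and let $W\le V^0$ be the discounted value of $(\mu,\nu^0)$. Lemma 3 gives

$$
W(\mathrm{root})\le V^0(\mathrm{root})-\gamma_0x/2 .
$$

Under $P$ and $(\mu,\nu^0)$, we have $r+PW=W+W(\mathrm{root})/H_0$. The average reward of this pair is therefore $W(\mathrm{root})/H_0\le g-2\varepsilon$. Since $\overline g(\nu)\ge g$ for every $\nu$, no pair containing $\mu$ is $\varepsilon$-optimal. ∎

## B Supporting lemmas for the upper bounds

We use the parameters of Section 4 and write $V^\star=V_\gamma$. Say that $V$ **certifies** $\mu$ if

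$$
\Phi_0^V(s,\mu(\cdot\mid s),b)\ge0\qquad\text{for all }s,b.
$$

**Lemma 5.** *If $V$ certifies $\mu$, then $V\le V^\star$ and $\underline g(\mu)\ge\min_sV(s)/H$. If $(g,h)$ satisfies (1), then $\|V^\star-Hg\|_\infty\le2D$.*

*Proof.* A certificate satisfies $V\le\mathcal T(\gamma V)$. Iterating this monotone contraction gives $V\le V^\star$. Against any opponent,

$$
\mathbb E\,r_t\ge\mathbb E\big[V(s_t)-V(s_{t+1})\big]+\min_sV(s)/H .
$$

Summing over $t$ proves the bound on $\underline g(\mu)$.

For the last claim, shift $h$ so that $0\le h\le D$, and put

$$
U^+=h+H(g+\varepsilon/8),\qquad U^-=h-D+H(g-\varepsilon/8).
$$

Since $\gamma h\le h$ and $\gamma(h-D)\ge h-D$, condition (1) gives $\mathcal T(\gamma U^+)\le U^+$ and $\mathcal T(\gamma U^-)\ge U^-$. Hence $U^-\le V^\star\le U^+$. Finally, $H\varepsilon/8=D$. ∎

**Lemma 6 (Progress).** *Suppose that $(g,h)$ satisfies (1). Define*

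$$
F(y)=y-8\eta(y-Hg)^2,\qquad e(V)=\max_s\big[V^\star(s)-F(V(s))\big].
$$

*Let $0\le V\le V^+\le H$ and $V\le V^\star$. If*

$$
V^+(s)-V(s)\ge\operatorname{val}\Phi_4^V(s)-2\beta\qquad\text{for all }s, \tag{6}
$$

*then*

$$
e(V^+)\le\Big(1-\frac1{6H}\Big)e(V)+\frac{D}{4H}.
$$

*Moreover, $e(V)\le2D$ implies $\min_sV(s)/H\ge g-\varepsilon/2$.*

*Proof.* On $[0,H]$ we have $F(y)\le y$ and $1/2\le F'(y)\le3/2$. In particular, $0\le V^\star-V\le e(V)$. The final assertion follows from this inequality, Lemma 5, and $4D/H=\varepsilon/2$.

Fix $s$ and put $Y=r+\gamma V(s')$. Since $F$ is quadratic,

$$
F(Y)-F(V(s))=F'(V(s))X-8\eta X^2\le F'(V(s))\,\phi_4(X).
$$

Take expectations and matrix values, and then use (6):

$$
\begin{aligned}
\operatorname{val}\mathbb EF(Y)-F(V(s))
&\le\tfrac32\big(V^+(s)-V(s)+2\beta\big)\\
&\le3\big(F(V^+(s))-F(V(s))\big)+3\beta .
\end{aligned}
$$

Equivalently,

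$$
F(V^+(s))\ge\tfrac23F(V(s))+\tfrac13\operatorname{val}\mathbb EF(Y)-\beta. \tag{7}
$$

Next, put $w=V(s')-Hg$. Lemma 5 gives $|w|\le2D+e(V)$. Since $Y-Hg=\gamma w+r-g$, we have $(Y-Hg)^2\le\gamma w^2+2|w|+1$. Consequently,

$$
\begin{aligned}
F(Y)&\ge r+\gamma F(V(s'))-8\eta(2|w|+1)\\
&\ge r+\gamma V^\star(s')-(\gamma+16\eta)\,e(V)-40\eta D .
\end{aligned}
$$

As $\gamma+16\eta\le1-1/(2H)$, it follows that

$$
\operatorname{val}\mathbb EF(Y)\ge V^\star(s)-\Big(1-\frac1{2H}\Big)e(V)-40\eta D .
$$

Substitute this into (7) and use $40\eta D/3+\beta\le D/(4H)$. ∎

**Lemma 7 (Exponential moments).** *For any random variable $X\in[-H,H]$ and $c\in\{1,3\}$,*

$$
\mathbb Ee^{\eta\phi_c(X)}\le e^{\eta\,\mathbb E\phi_{c-1}(X)},
\qquad
\mathbb Ee^{-\eta\phi_c(X)}\le e^{-\eta\,\mathbb E\phi_{c+1}(X)} .
$$

*Proof.* Put $y=\pm\eta\phi_c(X)$. Then $|y|\le(1+3/128)\eta|X|\le0.01$, so

$$
e^y\le1+y+0.6y^2\le1+y+\eta^2X^2 .
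$$

Take expectations and use $1+t\le e^t$. ∎

### B.1 Proof of Theorem 1

Fix a sweep and a state $s$, and condition on the current critic $V$. We omit $s$ and $V$ from $\Phi_c$. Bars denote averages over $t=1,\dots,T$.

Lemma 7, successive conditioning, and Markov's inequality show that each of the inequalities

$$
\overline Q'(b)\le\Phi_0(\overline\mu,b)+\frac{\iota}{\eta T},
\qquad
\overline Q(a)\ge\Phi_4(a,\overline\nu)-\frac{\iota}{\eta T} \tag{8}
$$

fails with probability at most $e^{-\iota}$.

Let $Z_t=\sum_a\mu_t(a)e^{\eta Q_t(a)}$ and $Z'_t=\sum_b\nu_t(b)e^{-\eta Q'_t(b)}$. These are conditionally independent given the past. By Lemma 7,

$$
\mathbb E[Z_tZ'_t\mid\text{past}]\le e^{\eta\Phi_2(\mu_t,\nu_t)}\,e^{-\eta\Phi_2(\mu_t,\nu_t)}=1 .
$$

The updates (2) also give

$$
\prod_tZ_tZ'_t=\frac1{AB}\sum_{a,b}e^{\eta T(\overline Q(a)-\overline Q'(b))}.
$$

Since $\log(AB)\le\iota$, with probability at least $1-e^{-\iota}$ we have

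$$
\max_a\overline Q(a)-\min_b\overline Q'(b)\le\frac{2\iota}{\eta T}. \tag{9}
$$

Over all sweeps and states, the total failure probability is at most $RS(A+B+1)e^{-\iota}\le\delta$. Assume that no failure occurs. Since $\iota/(\eta T)\le\beta/2$, inequalities (8) and (9) imply

$$
\operatorname{val}\Phi_4-2\beta\ \le\ u(s)\ \le\ \min_b\Phi_0(\overline\mu,b). \tag{10}
$$

Initially, $V=0$ certifies $\mu$. At a state with $u(s)>0$, the right inequality in (10) gives

$$
V(s)+u(s)\le\min_b\mathbb E_{\overline\mu,b}\big[r+\gamma V(s')\big]\le H .
$$

Thus the truncation at $H$ is inactive. Since no coordinate of $V$ decreases, the new critic certifies the new policy, both at updated states and at unchanged ones. Lemma 5 proves (a).

Under (1), the left inequality in (10) gives (6) in every sweep. As $e(0)\le2H$, Lemma 6 shows that the final critic satisfies

$$
e(V)\le2He^{-R/(6H)}+\tfrac32D\le2D .
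$$

This proves (b). ∎

### B.2 Proof of Theorem 2

On $[-H,H]$, the function $\phi_1$ is increasing and 2-Lipschitz. Hence feasibility at $s$ is preserved when coordinates other than $s$ increase. The vectors that are feasible everywhere therefore form a set that contains 0 and is closed under coordinatewise maximum.

Algorithm 2 returns the greatest element of this set. Indeed, an iterate that dominates this element and agrees with it at $s$ is feasible at $s$. No update can therefore pass below it.

For $y\in\Gamma$, let $V^{s,y}$ be the greatest grid vector that equals $y$ at $s$ and is feasible at all other states. It exists by the same closure property, and it does not depend on the samples drawn at $s$. We claim that

$$
\widehat V=V^{s,\widehat V(s)}. \tag{11}
$$

The right side dominates $\widehat V$ and agrees with it at $s$. It is thus also feasible at $s$, and maximality of $\widehat V$ proves (11).

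Apply Lemma 7 and Markov's inequality conditionally on each $V^{s,y}$. Then take a union bound, using $2SAB|\Gamma|e^{-\iota}\le\delta$. By (11), with probability at least $1-\delta$, every triple satisfies

$$
\Phi_2^{\widehat V}-\beta/2\ \le\ \widehat\Phi^{\widehat V}\ \le\ \Phi_0^{\widehat V}+\beta/2. \tag{12}
$$

If $\widehat V(s)>0$, feasibility and (12) give the certificate inequality at $s$. If $\widehat V(s)=0$, it holds because $X\ge0$. Lemma 5 proves (a).

We next show that $\operatorname{val}\widehat\Phi^{\widehat V}(s)\le3\beta/2$. If $\widehat V(s)>H-\beta/2$, this follows from $X<\beta/2$. Otherwise, raise coordinate $s$ by $\beta/2$. The resulting vector remains feasible elsewhere, so maximality forces its empirical matrix value at $s$ to be below $\beta/2$. Each $\phi_1(X)$ has changed by at most $\beta$, which proves the bound.

By (12) and $\Phi_4\le\Phi_2$, we obtain $\operatorname{val}\Phi_4^{\widehat V}(s)\le2\beta$. Under (1), Lemma 6 with $V^+=V=\widehat V$ gives $e(\widehat V)\le3D/2$. This proves (b). ∎

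## C Proof of the information-theoretic lower bound

We use the random instance of Section 3.3. The KL divergence from an unmarked response distribution to its marked version is at most

$$
-\frac p2\log(1-\alpha^2)\le p\alpha^2=:\kappa,
\qquad\text{where}\quad \kappa\le\frac{2^{20}d^2\varepsilon^2}{D}.
$$

The move to the root cannot increase this divergence. Put $\tau=MA/\kappa$ and $\xi=10^{-3}$. Transcripts include the agent's internal randomness.

**Lemma 8 (Hiding one mark).** *Let $\Omega$ be a set of triples at register leaves, all unmarked under a law $\mathbb P$. Obtain $\mathbb P'$ by also marking an independent uniform element of $\Omega$. Let $E$ be an event determined by the transcript and the original hidden data. If at most $t$ queries fall in $\Omega$ on $E$, then*

$$
|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\kappa t/|\Omega|}.
$$

*Proof.* Stop the agent just before it would exceed $t$ queries in $\Omega$. This changes neither probability of $E$. Condition on the original hidden data. By the chain rule, adding the mark $o$ changes the stopped transcript by KL divergence at most $\kappa\,\mathbb E_{\mathbb P}N(o)$, where $N(o)$ counts queries at $o$. The average over $o$ is at most $\kappa t/|\Omega|$. Apply Pinsker's and Jensen's inequalities. ∎

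**Lemma 9 (One stage).** *Fix $j$, and reveal all hidden data of the other stages. An agent that makes at most $N_0=\xi^4L\ell\tau$ column-$j$ queries at register leaves fails to output $z_j\bmod2$ with probability at least $0.385$.*

*Proof.* Condition on the revealed data. Then $z_j$ is uniform on a set $\mathcal Z$ of at least $7L$ blocks. Only column-$j$ queries at leaves depend on the remaining data, and we count only these queries. Define three laws for stage $j$.

- $\mathbb P_z$ is the true law given $z_j=z$.
- $\mathbb Q_z$ is the same law, except that the pointer vector $\pi_j$ is uniform and independent of the strings.
- $\mathbb Q$ is obtained from $\mathbb Q_z$ by also marking $\mathsf{Cell}(z,\pi_j(z))$. It does not depend on $z$.

Let $E_z$ be the event that block $z$ receives at most $\xi^3\ell\tau$ queries. Fix a transcript event $E\subseteq E_z$.

*Step 1: the missing mark.* Under $\mathbb Q_z$, the pointer $\pi_j(z)$ does not affect the game. The extra mark in $\mathbb Q$ is therefore an independent uniform choice among $\ell MA$ triples. Lemma 8 gives

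$$
\mathbb Q_z(E)\ge\mathbb Q(E)-\xi. \tag{13}
$$

*Step 2: the encoded pointers.* Work under $\mathbb Q_z$ and write $y=y_j(z)$. Let $\mathcal F$ be generated by the transcript and by all hidden data except $y$ and the marks that encode it. In particular, $\pi_j$ is $\mathcal F$-measurable.

The prior on the bits $y_i$ and their mark locations is a product over $i$. Each response depends on at most one factor. Hence the bits remain independent given $\mathcal F$. Put

$$
\theta_i=\mathbb E\big[(-1)^{y_i}\mid\mathcal F\big].
$$

The law $\mathbb P_z$ is $\mathbb Q_z$ conditioned on $Gy=\pi_j$, an event of probability $2^{-n}$. By Fourier expansion, its density on $\mathcal F$ is

$$
2^n\,\mathbb Q_z(Gy=\pi_j\mid\mathcal F)
=1+\sum_{u\ne0}(-1)^{u\cdot\pi_j}\prod_{i:(uG)_i=1}\theta_i .
$$

Let $J=|\{i:|\theta_i|>1/2\}|$. Every product above has at least $\ell/4$ factors. If $J\le\ell/8$, the density is therefore at least $1-2^{n-\ell/8}\ge1-\xi$.

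Let $B_i$ be the event that the two registers $\mathsf{Bit}(z,i,\cdot)$ together receive at most $\xi^2\tau$ queries. Compare the laws given $y_i=0$ and $y_i=1$ with the law in which neither register is marked in column $j$. For every $\mathcal F$-measurable $B'\subseteq B_i$, Lemma 8 gives

$$
\big|\mathbb E[\theta_i\mathbf 1_{B'}]\big|
=\tfrac12\big|\mathbb Q_z(B'\mid y_i=0)-\mathbb Q_z(B'\mid y_i=1)\big|\le\xi .
$$

Splitting $B_i$ according to the sign of $\theta_i$ yields $\mathbb E[|\theta_i|\mathbf 1_{B_i}]\le2\xi$. Thus $\mathbb Q_z(B_i,\ |\theta_i|>1/2)\le4\xi$.

On $E_z$, at most $\xi\ell$ of the events $B_i$ fail. It follows that $\mathbb E[J\mathbf 1_{E_z}]\le5\xi\ell$, and so $\mathbb Q_z(E_z,\ J>\ell/8)\le40\xi$. Combining this with the density bound and (13),

$$
\mathbb P_z(E)\ge\mathbb Q_z(E)-41\xi\ge\mathbb Q(E)-42\xi. \tag{14}
$$

*Step 3: averaging over the empty block.* Let $W_z$ be the event that the agent does not output $z\bmod2$. Apply (14) to $W_z\cap E_z$:

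$$
\mathbb P_z(W_z)\ge\mathbb Q(W_z)-\mathbb Q(E_z^c)-42\xi .
$$

Each transcript gives the correct parity for at most $4L$ blocks. It violates $E_z$ for at most $N_0/(\xi^3\ell\tau)=\xi L$ blocks. Averaging over $z\in\mathcal Z$ bounds the failure probability below by $3/7-43\xi>0.385$. ∎

**Proof of Theorem 3.** By exchanging the players, assume $A\ge B$. For a small universal $c_1>0$, take

$$
L=\max\left\{2,\ \left\lfloor c_1\min\Big\{B,\ \frac{D}{\varepsilon\log^2S},\ S^{1/6}\Big\}\right\rfloor\right\}.
$$

If $c$ is small enough, the hypotheses of the theorem imply (3) and $\Delta\le1/128$. By Lemma 1, every instance of the family has bias span at most $D$. By Lemma 4, the agent yields a guess of $\chi$ whose error probability, over the random instance, is at most

$$
\frac13+\frac1{256}<0.34 .
$$

Suppose that $N\le\xi LN_0$. Then some column $j$ receives at most $\xi N_0$ leaf queries in expectation. By Markov's inequality, it receives more than $N_0$ with probability at most $\xi$. Stop the agent just before this happens.

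Given the other stages, a guess of $\chi$ determines a guess of $z_j\bmod2$. The stopped agent therefore finds this bit with error probability less than $0.341$, contradicting Lemma 9.

Hence $N>\xi^5L^2\ell MA/\kappa$. Since $M\ge S/(24K\ell)$ and $K=8L$,

$$
N>\frac{\xi^5}{192}\cdot\frac{LSA}{\kappa}
\ \ge\ \frac{\xi^5}{192\cdot2^{20}}\cdot\frac{LSAD}{d^2\varepsilon^2}.
$$

The theorem follows from $A\ge(A+B)/2$, $d=O(\log S)$, and the choice of $L$. ∎
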